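# The exact price of convexity in structured sparse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured sparsity model is a family $\mathcal A$ of allowed supports, and its combinatorial penalty is usually replaced by a convex one. We determine exactly what this replacement costs, for every family, in regression with $n$ Gaussian measurements, noise variance $\sigma^2$ and supports of size $o(n)$. The answer depends only on the limit $\alpha$ of $2\log|\mathcal A|/n$. The minimax squared error over all estimators is $\sigma^2(e^\alpha-1)$. Over all convex penalties chosen independently of the design, even with oracle tuning, it is $\sigma^2\alpha/(1-\alpha)$ for $\alpha<1$ and unbounded otherwise. In particular, the best convex method for noiseless recovery has a sharp threshold at $2\log|\mathcal A|$ measurements. The convex optimum is always attained by a polyhedral norm, and by an explicit tractable norm when the family has a tight submodular code.

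## 1 Introduction

Prior knowledge about a sparse predictor often takes the form of a list of plausible supports, such as subtrees of a hierarchy or subsets of a few groups. One may search this list directly [2, 3], or encode it in a convex regularizer. Bach [1] connected the two approaches by showing that a submodular penalty on the support has a tractable convex envelope, and compared the resulting estimators with greedy search. This leaves open how much accuracy is lost by relaxing, and whether another convex function would lose less. We answer both questions to first order.

Let $\mathcal A$ be a family of subsets covering $V=\{1,\dots,p\}$. Let $k$ be the largest size of its members, $L=\log|\mathcal A|$, and
$$\Sigma=\{w\in\mathbb R^p:\ \mathrm{Supp}(w)\subset A\text{ for some }A\in\mathcal A\}.$$
We observe $X\in\mathbb R^{n\times p}$ and $y=Xw^*+\sigma\varepsilon$, where $w^*\in\Sigma$ and the entries of $X$ and $\varepsilon$ are independent standard normal variables. Throughout, $n\to\infty$ and
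$$k/n\to0,\qquad 2L/n\to\alpha\in(0,\infty).\tag{1}$$
Apart from this, $p$ and $\mathcal A$ depend on $n$ arbitrarily.

For general families, $O(k+L)$ measurements are known to suffice for stable recovery by combinatorial methods [2, 3]. Sharp minimax results have concerned plain sparsity. The risk is $(2+o(1))\sigma^2k\log(p/k)/n$ in the regime corresponding to $\alpha=0$ [4, 5]. Beyond it, Verzelen [6] found exponential growth with undetermined constants in the exponent, and Reeves, Xu and Zadik [7] found the recovery threshold for binary signals.

On the convex side, there are precise results for a *given* regularizer [8, 9, 10]. Lower bounds over classes of convex penalties are known for independent coefficients with $n$ proportional to $p$ [11, 12]. The problem of finding the best convex regularizer for a model is posed in [13], and studied there through restricted isometry criteria.

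Our results are as follows.

- The minimax squared error is $\sigma^2(e^\alpha-1)$ for every family (Section 5.1). To our knowledge, this is new even for plain sparsity.
- The best squared error for design-independent convex penalties is $\sigma^2\alpha/(1-\alpha)$ (Section 5.2). The lower bound assumes no symmetry or separability, and holds along the whole regularization path.
- We construct norms attaining this value (Section 3), which are explicit for several submodular models (Section 4).
- The gap disappears if the convex penalty may depend on the design (Section 5.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_t$ for its centered closed ball of radius $t$, $|w|$ for the vector of absolute values, and $z(B)=\sum_{i\in B}z_i$. The rows of $X$ are $x_j$ and its columns are $X_i$. The letters $g,g'$ denote independent standard normal vectors, and $\gamma$ an independent standard normal scalar. All $o_P$ and $O_P$ terms are uniform in $w^*$.

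## 2 Review of Gaussian and submodular analysis

**Concentration.** If $f$ is $1$-Lipschitz, then $f(g)$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and likewise for $-f$. The Gaussian width of a compact set $H$ is $\omega(H)=\mathbb E\max_{h\in H}g^\top h$.

**Gordon's inequality** [14, 15]. Let $\mathbf G$ have independent standard normal entries, let $\mathcal U,\mathcal V$ be compact, and let $\psi$ be continuous. For every $c$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ v^\top\mathbf Gu+\psi(u)<c\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ \|u\|g'^\top v+\|v\|g^\top u+\psi(u)\le c\Big).\tag{2}$$
We call the min-max on the right the *auxiliary value*.

**Polymatroids** [16]. Let $G$ be nondecreasing and submodular with $G(\varnothing)=0$. Its contraction $G^A(B)=G(A\cup B)-G(A)$, for $B\subset A^c$, has the same properties and is therefore subadditive. With $\mathcal P(G)=\{u\ge0:\ u(B)\le G(B)\text{ for all }B\}$, we have for $z\ge0$
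$$\min_{u\in\mathcal P(G),\ u\le z}\ \sum_i(z_i-u_i)=\max_B\ z(B)-G(B).\tag{3}$$

## 3 Definition and properties of adapted norms

Let $\Omega$ be a norm depending only on $|w|$, with dual unit ball $K$. For $A\in\mathcal A$ and $s\in K$, set
$$K(A,s)=\{t\in\mathbb R^{A^c}:\ (s_A,t)\in K\},\qquad \delta_A(s)=\mathbb E\,\mathrm{dist}\big(g_{A^c},K(A,s)\big).$$
We call $\Omega$ *adapted* to $\mathcal A$ if, uniformly in $A\in\mathcal A$ and $s\in K$,
$$\|s_A\|^2\le(2+o(1))L\qquad\text{and}\qquad\delta_A(s)=o(\sqrt L).\tag{4}$$
The first condition limits shrinkage on the support. The second says that subgradients can absorb the noise outside the support, whatever their values on it. All proofs are in the appendix.

**Proposition 1 (Existence).** *Every family $\mathcal A$ has an adapted norm of the form $\Omega(w)=\max_{z\in\mathcal Z}z^\top|w|$, with $\mathcal Z$ a finite set of positive integer vectors.*

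This construction is not efficient. Submodularity provides an explicit substitute. From now on, let $M=\lceil L/k\rceil+1$, so that $M\to\infty$ and $k\log M=o(L)$.

**Proposition 2 (Submodular codes).** *Let $F$ be nondecreasing and submodular, with $F(\varnothing)=0$, and assume*
$$\max_{A\in\mathcal A}F(A)\le(1+o(1))L,\qquad \log Z_F=O(L),\quad\text{where }Z_F=\sum_{B\subset V}e^{-F(B)}.$$
*Set $G(B)=\frac{2M}{M-1}\big(F(B)+|B|\log(2M^{3/2})\big)$. Then the norm with dual $\Omega^*(s)=\max_{B\ne\varnothing}\|s_B\|/G(B)^{1/2}$ is adapted to $\mathcal A$.*

This is the $\ell_2$ version of the norms of [1], introduced by Obozinski and Bach [17]. They compute it and its proximal operator by submodular minimization.

## 4 Examples

**Cardinality.** For all sets of size $k$, take $F(B)=|B|\log(p/k)$. Then $F(A)\le L$ and $\log Z_F\le k$. The norm is a multiple of the $\ell_1$-norm.

**Sparsity within groups.** There are $P$ disjoint groups of size $Q$, and a support uses $j$ variables from each of $m$ groups. Let $F(B)$ be $|B|\log(Q/j)$, plus $j+\log(P/m)$ for each group that $B$ meets. Then $F(A)\le L+k$ and $\log Z_F\le m$.

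**Hierarchies.** Let $\mathcal A$ consist of the rooted subtrees with $k$ nodes in the complete $\Delta$-ary tree of depth $k-1$. Here (1) requires $\Delta\to\infty$. Let $F(B)$ be $\log(4e\Delta)$ times the number of edges of the smallest rooted subtree containing $B$. There are at most $(e\Delta)^j$ rooted subtrees with $j$ edges, so $Z_F\le4$. Counting paths gives $L\ge(k-1)\log\Delta$, so $F(A)\le L+3k$.

In each case, Section 5.2 shows that the norm of Proposition 2 is asymptotically optimal among design-independent convex penalties.

## 5 High-dimensional inference

### 5.1 Arbitrary estimators

**Proposition 3 (Minimax error).** *Assume (1), with $\sigma>0$ known.*

*(i) If $d>e^\alpha-1$, some estimator satisfies $\sup_{w^*\in\Sigma}\mathbb P(\|\hat w-w^*\|^2>d\sigma^2)\to0$.*

*(ii) If $0\le d<e^\alpha-1$, every estimator satisfies $\inf_{w^*\in\Sigma}\mathbb P(\|\hat w-w^*\|^2\le d\sigma^2)\to0$.*

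For (i), we first estimate the conditional density of a response. We then show that all vectors well predicted by one density lie near a single low-dimensional subspace. For (ii), we choose amplitudes that turn an arbitrary family of supports into a nearly capacity-achieving input for the Gaussian channel. A better estimator would make subsequent responses too predictable to carry that much information.

### 5.2 Convex penalties

A *convex penalty* is a proper lower semicontinuous convex function $R:\mathbb R^p\to(-\infty,\infty]$ with at most one minimizer. The last condition excludes cases such as $R=0$, where the estimator is determined by tie-breaking. The penalty may depend on $\mathcal A$, $n$ and $\sigma$, but not on $(X,y)$.

The *regularization path* of $R$ is the set of Pareto-optimal points of $w\mapsto(\|y-Xw\|,R(w))$ in the domain of $R$. It contains the minimizers of $\|y-Xw\|^q+\lambda R(w)$ for all $q,\lambda>0$, and the minimizers of $R$ subject to $Xw=y$.

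**Proposition 4 (Upper bound).** *Assume (1) with $\alpha<1$. Let $\Omega$ be adapted to $\mathcal A$, and let $\sigma\ge0$ and $d>\alpha/(1-\alpha)$. With probability tending to one, uniformly in $w^*\in\Sigma$, every minimizer of*
$$\|y-Xw\|+\Omega(w)$$
*satisfies $\|\hat w-w^*\|^2\le d\sigma^2$.*

**Proposition 5 (Lower bound).** *Assume (1), and let $R$ be any sequence of convex penalties.*

*(i) Let $\sigma>0$ and $d>0$, with $d<\alpha/(1-\alpha)$ if $\alpha<1$. There is a sequence $w^*\in\Sigma$ such that, with probability tending to one, every point $\hat w$ of the path satisfies $\|\hat w-w^*\|^2>d\sigma^2$.*

*(ii) If $\sigma=0$ and $\alpha>1$, there is a sequence $w^*\in\Sigma$ which, with probability tending to one, is not on the path.*

To first order, reaching squared error $d\sigma^2$ therefore takes
$$n=\frac{2\log|\mathcal A|}{\log(1+d)}\quad\text{in general,}\qquad n=\Big(1+\frac1d\Big)\,2\log|\mathcal A|\quad\text{with a convex penalty.}$$
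The ratio does not depend on the structure. It tends to one as $d\to0$ and diverges as $d\to\infty$. Without noise, the threshold $2k\log(p/k)$ for the $\ell_1$-norm [8] extends to $2\log|\mathcal A|$ for every family, and no convex penalty improves it.

### 5.3 Design-dependent penalties

The non-factorial priors of [1] are built from $X$, so Proposition 5 does not cover them. Independence from the design is essential to that proposition.

**Proposition 6 (Dependence on the design).** *Assume (1), $\sigma>0$ and $d>e^\alpha-1$. There is a convex function $R_X$, not depending on $y$, whose unique minimizer subject to $Xw=y$ satisfies the conclusion of Proposition 3(i).*

This is an existence statement: $R_X$ encodes the exhaustive estimator of Proposition 3.

## 6 Conclusions

For supports of size $o(n)$, the cardinality of the model determines both the optimal error and the optimal convex error. Submodular codes make the latter attainable by a tractable norm. Our results concern isotropic Gaussian designs and convergence in probability, and they do not cover $k$ proportional to $n$. It also remains open whether a tractable design-dependent norm, such as a spectral norm from [1], can improve on $\alpha/(1-\alpha)$.

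## A Properties of the norms

### A.1 Proof of Proposition 1

We use the deletion argument that extracts a subgraph of large minimum degree from a dense graph.

Let $g^1,\dots,g^M$ be independent standard normal vectors, and let $\zeta_i=\lceil\max_j|g_i^j|\rceil$. For $A\in\mathcal A$, the norm $\|\zeta_A\|$ is at most $\sqrt k$ plus a maximum of $M^{|A|}$ chi variables with $|A|$ degrees of freedom. Set
$$\Lambda=2\sqrt k+\sqrt{2(L+k\log M+\log2)},$$
so that $\Lambda^2=(2+o(1))L$. By concentration and a union bound, $\zeta$ belongs with probability at least $1/2$ to the finite set
$$\mathcal Z=\{z\in\{1,2,\dots\}^p:\ \|z_A\|\le\Lambda\text{ for all }A\in\mathcal A\}.$$

As long as some $A\in\mathcal A$ and $z\in\mathcal Z$ satisfy $\mathbb P((z_A,\zeta_{A^c})\in\mathcal Z)<e^{-L}/4$, delete from $\mathcal Z$ all vectors that agree with $z$ on $A$. By independence of the coordinates, this removes probability at most $\mathbb P(\zeta_A=z_A)e^{-L}/4$. Each pair $(A,z_A)$ is used at most once, so the total loss is at most $1/4$. The final set $\mathcal Z$ is therefore nonempty.

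The dual ball $K$ of $\Omega(w)=\max_{z\in\mathcal Z}z^\top|w|$ is the convex hull of the boxes $\{|s|\le z\}$, $z\in\mathcal Z$. Hence $\|s_A\|\le\Lambda$ on $K$.

Suppose $|s|\le z$ with $z\in\mathcal Z$. Whenever $(z_A,\zeta_{A^c})\in\mathcal Z$, all $M$ vectors $g^j_{A^c}$ belong to $K(A,s)$. Thus
$$\mathbb P\big(g_{A^c}\in K(A,s)\big)^M\ge e^{-L}/4.$$
Concentration of the distance function gives $\mathbb P(g_{A^c}\in K(A,s))\le e^{-\delta_A(s)^2/2}$. It follows that $\delta_A(s)^2\le2(L+\log4)/M=o(L)$. Since $K$ is convex, $\delta_A$ is a convex function on $K$, so the bound extends from the boxes to all of $K$. ∎

### A.2 Proof of Proposition 2

For $s\in K$ we have $\|s_A\|^2\le G(A)\le(2+o(1))L$.

If $(t_i^2)_{i\in A^c}\in\mathcal P(G^A)$, then $t\in K(A,s)$, because for every $B$,
$$\|s_{B\cap A}\|^2+\|t_{B\setminus A}\|^2\le G(B\cap A)+G(B\cup A)-G(A)\le G(B).$$
This is the decomposition property of [1]. Since $(|g_i|-\sqrt{u_i})^2\le g_i^2-u_i$ for $0\le u_i\le g_i^2$, Eq. (3) gives
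$$\delta_A(s)^2\le\mathbb E\max_{B\subset A^c}\big(\|g_B\|^2-G^A(B)\big).$$
Let $c=2M/(M-1)$, so that $\mathbb Ee^{\gamma^2/c}=\sqrt M$. Bounding the maximum by a log-sum-exp and using Jensen's inequality, we get
$$\delta_A(s)^2\le c\log Z,\qquad Z=\sum_{B\subset A^c}(2M)^{-|B|}e^{-F^A(B)}.$$
Expand $Z^M$ as a sum over $(B_1,\dots,B_M)$, group the terms by $B=\bigcup_jB_j$, and use subadditivity of $F^A$:
$$Z^M\le\sum_{B\subset A^c}\Big[\big(1+\tfrac1{2M}\big)^M-1\Big]^{|B|}e^{-F^A(B)}\le e^{F(A)}Z_F.$$
Hence $\delta_A(s)^2=O(L/M)=o(L)$. ∎

## B Arbitrary estimators

By scaling, we take $\sigma=1$.

### B.1 Proof of Proposition 3(i)

Let $\varphi$ be the standard normal density. For $\eta>0$ and a bounded conditional density $q(\cdot\mid x)$ on $\mathbb R$, define
$$\mathcal L(q,w)=-\mathbb E\log\big(q(x^\top w+\gamma\mid x)+\eta\big),$$
where $x$ is standard normal in $\mathbb R^p$. This is convex in $q$ and continuous in $w$.

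**Lemma 1 (Dimension reduction).** *Let $\rho>0$, $\tau^2=1+\rho^2$, and let $m\ge1$ be an integer. There is a subspace of dimension less than $m$ within distance $\rho$ of every point of*
$$W=\Big\{w:\ \mathcal L(q,w)<\tfrac12\log(2\pi e\tau^2)-5\sqrt{\eta\tau}-(\eta m)^{-1/2}\Big\}.$$

**Proof.** For as long as possible, pick $w_j\in W$ at distance greater than $\rho$ from the span of $w_1,\dots,w_{j-1}$. Since $W$ is open, we may take the first admissible vector in a fixed enumeration of $\mathbb Q^p$, which makes the choice measurable. It suffices to show that $m$ steps are impossible.

Suppose otherwise, and define random densities on $\mathbb R$ by
$$f(u)=\frac1m\sum_{j=1}^m\varphi(u-x^\top w_j),\qquad \bar f(u)=\frac1m\sum_{j=1}^m\mathbb E\big[\varphi(u-x^\top w_j)\mid x^\top w_1,\dots,x^\top w_{j-1}\big].$$
Orthogonality of martingale differences gives $\mathbb E\int(f-\bar f)^2\le m^{-1}\int\varphi^2\le1/m$.

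Write $q$ for $q(\cdot\mid x)$. Since $\log(1+t)\le\sqrt t$, we have $\int\log^2(1+q/\eta)\le1/\eta$. Both $f$ and $\bar f$ integrate to one, so Cauchy–Schwarz yields
$$\mathbb E\int(f-\bar f)\log(q+\eta)=\mathbb E\int(f-\bar f)\log(1+q/\eta)\le(\eta m)^{-1/2}.\tag{5}$$

Let $\phi$ be any normal density of variance $\tau^2$. From $\log(a+b)\le2\sqrt a+2\sqrt b-2$, we get
$$\int\phi\log\frac{q+\eta}{\phi}\le2\int\sqrt{q\phi}-2+2\sqrt\eta\int\sqrt\phi\le2(8\pi)^{1/4}\sqrt{\eta\tau}\le5\sqrt{\eta\tau}.$$
Each term of $\bar f$ is a normal density of variance at least $\tau^2$, hence a mixture of such densities $\phi$. Thus, for every $x$,
$$\int\bar f\log(q+\eta)\le-\tfrac12\log(2\pi e\tau^2)+5\sqrt{\eta\tau}.\tag{6}$$
The average of the $\mathcal L(q,w_j)$ equals $-\mathbb E\int f\log(q+\eta)$. By (5) and (6), it is at least the threshold defining $W$, a contradiction. ∎

Fix $\rho$ with $e^\alpha-1<\rho^2<d$, and take $\eta=n^{-1/8}$ and $m=\lceil n^{1/4}\rceil$. Split the sample into three blocks of sizes $n_0,n_1,n_0$, where $n_0=\lceil\sqrt{kn}\rceil$. Then $k+m=o(n_0)$ and $n_1/n\to1$.

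*First block.* For each $A\in\mathcal A$, compute the least-squares estimate $w^A$ supported in $A$. Fix $A^*\in\mathcal A$ containing $\mathrm{Supp}(w^*)$. Then $\mathbb E\|w^{A^*}-w^*\|^2\le k/(n_0-k-1)\to0$.

*Second block.* We use the progressive mixture of [18]. Index this block by $j=1,\dots,n_1$, and let
$$q_j(u\mid x)=\sum_A\pi_j(A)\varphi(u-x^\top w^A),\qquad \pi_j(A)\propto\prod_{i<j}\varphi(y_i-x_i^\top w^A).$$
The product of the $q_j(y_j\mid x_j)$ telescopes, and is at least $e^{-L}\prod_j\varphi(y_j-x_j^\top w^{A^*})$. Therefore
$$-\frac1{n_1}\sum_j\log\big(q_j(y_j\mid x_j)+\eta\big)\le\frac\alpha2+\frac12\log(2\pi e)+o_P(1).$$
The variable $-\log(q_j(y_j\mid x_j)+\eta)$ is $O(\log n)$ in absolute value, and has conditional mean $\mathcal L(q_j,w^*)$ given the past. By Chebyshev's inequality for martingales, the same bound holds for the average of these means. By convexity, it holds for $\mathcal L(\bar q,w^*)$, where $\bar q=n_1^{-1}\sum_jq_j$.

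Apply Lemma 1 to $\bar q$ to obtain a subspace $E$. Since $\log(1+\rho^2)>\alpha$, we have $w^*\in W$, and hence $\mathrm{dist}(w^*,E)\le\rho$, with probability tending to one.

*Third block.* Let $\hat w$ be the least-squares estimate in $E$, and let $w_E$ be the projection of $w^*$ on $E$. Conditionally on the first two blocks, this is a Gaussian regression with parameter $w_E$ and noise variance $1+\mathrm{dist}(w^*,E)^2$. On the event above, the conditional mean of $\|\hat w-w_E\|^2$ is at most $(1+\rho^2)m/(n_0-m-1)\to0$. Thus $\|\hat w-w^*\|^2\le\rho^2+o_P(1)$. ∎

### B.2 Proof of Proposition 3(ii)

The amplitudes below extend the exponential power allocation of sparse superposition codes [19] to arbitrary families. Relating estimation error to the information in additional observations follows [7, 20].

Fix $\delta\in(0,1)$ with $\alpha/(1+\delta)>\log(1+d)$. Set $N_0=(1+\delta)n$ and $N=\lceil(1+\delta^2)^2N_0\rceil+1$. In this proof $(X,y)$ has $N$ rows, of which the estimator sees the first $n$.

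*The prior.* Let $S$ be uniform on $\mathcal A$. Put $Z_i=1_{\{i\in S\}}$, $q_i=\mathbb P(Z_i=1\mid Z_1,\dots,Z_{i-1})$ and, for $i\in S$, $\ell_i=\log(1/q_i)$. The chain rule gives $e^{-L}\le\prod_{i\in S}q_i$, so
$$\sum_{i\in S}\ell_i\le L.\qquad\text{Also,}\quad\sum_i\mathbb Eq_i=\mathbb E|S|\le k.\tag{7}$$
Define
$$r_i=\exp\Big(\frac2{N_0}\Big(L-\sum_{j\in S,\ j\le i}\ell_j\Big)\Big),\qquad w_i^*=\sqrt{r_{i-1}-r_i}.$$
Then $w^*$ is supported in $S$, and $w_i^*$ depends only on $Z_1,\dots,Z_i$. Since $r_p\ge1$,
$$\tau_i^2:=1+\sum_{j>i}(w_j^*)^2\le r_i\qquad(0\le i\le p).$$

*The $N$ observations carry nearly all the entropy of $S$.* Let $\theta_i$ be the angle between $X_i$ and $y-\sum_{j<i}w_j^*X_j$. Let $T_i$ be the indicator of $\sin^2\theta_i\le q_i^{2/(N-1)}$. It is a function of $X$, $y$ and $Z_1,\dots,Z_{i-1}$.

Condition on $S$. If $i\notin S$, the two vectors are independent, so $\sin^2\theta_i$ has law $\mathrm{Beta}(\frac{N-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{N-1}2,1)$, whence $\mathbb P(T_i=1\mid S)\le q_i$.

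If $i\in S$, then $\cot\theta_i$ is distributed as $((w_i^*/\tau_i)\chi_N+\gamma)/\chi_{N-1}$, with independent chi variables. We have $T_i=1$ as soon as $\cot\theta_i\ge b_i$, where $b_i^2=e^{2\ell_i/(N-1)}-1\ge2\ell_i/N$. Because $(e^t-1)/t$ is increasing,
$$(w_i^*/\tau_i)^2\ge e^{2\ell_i/N_0}-1\ge(1+\delta^2)^2b_i^2.$$
Hence $T_i=0$ requires $(1+\delta^2)\chi_N-\chi_{N-1}<|\gamma|\sqrt{N/(2\ell_i)}$. The left side is $\delta^2\sqrt N+O_P(1)$. Thus $\mathbb P(T_i=0\mid S)=o(1)$, uniformly over $i\in S$ with $\ell_i\ge\sqrt{L/k}$.

Now predict $Z_i=1$ with probability $1/2$ if $T_i=1$, and with probability $q_i$ otherwise. Conditional entropy is at most the expected logarithmic loss, so
$$H(S\mid X,y)\le\mathbb E\Big[\log2\sum_iT_i+\sum_{i\notin S}\log\frac1{1-q_i}+\sum_{i\in S}(1-T_i)\ell_i\Big].$$
By (7) and $-(1-q)\log(1-q)\le q$, the first two sums contribute $O(k)$. The third contributes at most $k\sqrt{L/k}+o(L)$. As $S$ is independent of $X$,
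$$I(S;y\mid X)=L-o(L).\tag{8}$$

*A good estimator contradicts (8).* Let $\mathcal E$ be the event $\|\hat w-w^*\|^2\le d$, and let $\beta$ be its probability under the prior. Each $y_j$ has second moment at most $r_0$. For $j>n$, the pair $(x_j,\varepsilon_j)$ is independent of $(w^*,\hat w)$. So $y_j-x_j^\top\hat w$ has second moment at most $1+d$ given $\mathcal E$, and $y_j$ has second moment at most $r_0$ given its complement.

Revealing whether $\mathcal E$ occurs lowers entropy by at most $\log2$. The normal law maximizes entropy for a given second moment. Therefore
$$I(S;y\mid X)\le\log2+\frac N2\log r_0-\beta\,\frac{N-n}2\log\frac{r_0}{1+d}.$$
Here $\frac N2\log r_0=NL/N_0\le(1+3\delta^2+o(1))L$, $N-n\ge\delta n$, and $\log r_0\to\alpha/(1+\delta)$. Comparison with (8) gives
$$\limsup\beta\le\frac{3\delta\alpha}{\alpha/(1+\delta)-\log(1+d)}.$$
The smallest success probability over $\Sigma$ is at most $\beta$. Letting $\delta\to0$ concludes the proof. ∎

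## C Convex penalties

By scaling, we take $\sigma\in\{0,1\}$. Let $\nu(t)=\sqrt{\sigma^2+t^2}$. Our use of (2) follows [10, 15]. Concavity of localized widths is used as in [21].

### C.1 Proof of Proposition 4

Let $A\in\mathcal A$ contain $\mathrm{Supp}(w^*)$, and first take $\sigma=1$. Choose $\alpha'\in(\alpha,1)$ with
$$t_*:=\sqrt{\alpha'/(1-\alpha')}<t:=\sqrt d.$$
Set $\theta=(n(1-\alpha'))^{-1/2}$, and let $w^0$ minimize $\frac12\|w-w^*\|^2+\theta\Omega(w)$.

Since $\Omega$ is nondecreasing in $|w|$, the vector $w^0$ is supported in $A$. So is $s^0=(w^*-w^0)/\theta\in\partial\Omega(w^0)$. By (4), $\beta:=\|s^0\|/\sqrt n\le\sqrt{\alpha'}$ for large $n$. Hence
$$t_0:=\|w^0-w^*\|=\beta/\sqrt{1-\alpha'}\le t_*.$$

Let $C=\{s\in K:\ s_A=s^0_A\}$. Every $s\in C$ is a subgradient of $\Omega$ at $w^0$, so
$$\Omega(w^*+h)-\Omega(w^0)\ge\max_{s\in C}s^\top h+\sqrt n\,\beta t_0.\tag{9}$$
Apply (2) with $\mathbf G=[-X,\varepsilon]$, $u=(h,\sigma)$ and $\mathcal V$ the unit sphere to
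$$\min_{\|h\|=t}\Big(\|\sigma\varepsilon-Xh\|+\max_{s\in C}s^\top h\Big).\tag{10}$$
After a change of sign of $g$, the auxiliary value is at least $\nu(t)\|g'\|-t\,\mathrm{dist}(g,C)+\sigma\gamma$. By (4),
$$\mathrm{dist}(g,C)\le\|s^0\|+\|g_A\|+\mathrm{dist}\big(g_{A^c},K(A,s^0)\big)=\beta\sqrt n+o_P(\sqrt n).$$
So (10) is at least $\sqrt n(\nu(t)-\beta t)-o_P(\sqrt n)$. Moreover, $\|y-Xw^0\|=\sqrt n\,\nu(t_0)+O_P(1)$. By (9), the objective on the sphere $\|w-w^*\|=t$ exceeds its value at $w^0$ by at least
$$\sqrt n\int_{t_0}^t(\nu'(r)-\beta)\,dr-o_P(\sqrt n).$$
The function $\nu'$ is strictly increasing, with $\nu'(t_0)=\beta/\sqrt{1-\alpha'+\beta^2}\ge\beta$ and $\nu'(t_*)=\sqrt{\alpha'}$. The integral is thus at least the positive constant $\int_{t_*}^t(\nu'-\sqrt{\alpha'})$. Since $w^0$ lies inside the sphere and the objective is convex, all minimizers lie inside it.

For $\sigma=0$, take $w^0=w^*$, $t_0=0$, $t=1$, and any $s^0\in\partial\Omega(w^*)$ supported in $A$. The same estimate shows that (10) is positive with probability tending to one. By (9) and homogeneity, $w^*$ is then the unique minimizer. ∎

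### C.2 Proof of Proposition 5

We first show that short vectors in the convex hull of $\Sigma\cap\mathbb B_1$ already have width about $\sqrt{2L}$.

**Lemma 2 (Width near the origin).** *For each fixed $\eta>0$, there is a finite set $\mathcal W\subset\Sigma\cap\mathbb B_1$ such that $\omega(\mathrm{conv}(\mathcal W)\cap\mathbb B_\eta)\ge(1-o(1))\sqrt{2L}$.*

**Proof.** For independent standard logistic variables $\xi_i$, Barvinok and Samorodnitsky [22] proved
$$\mathbb E\max_{A\in\mathcal A}\xi(A)\ge L.\tag{11}$$
This follows by induction on $p$: split $\mathcal A$ according to the last variable, and use $\mathbb E\max(a,b+\xi_p)=\log(e^a+e^b)$ and Jensen's inequality.

Fix an integer $m\ge4/\eta^2$. Assign the variables independently and uniformly to classes $V_1,\dots,V_m$, and set $Y_j=\max_{A\in\mathcal A}\|g_{A\cap V_j}\|$. Then $Y_j=g^\top v^j$ for some $v^j\in\Sigma\cap\mathbb B_1$ supported in $V_j$. The average of the $v^j$ has norm at most $\eta/2$, so
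$$\omega\big(\mathrm{conv}(\Sigma\cap\mathbb B_1)\cap\mathbb B_{\eta/2}\big)\ge\mathbb EY_1.$$

Fix $a\in(0,2)$. The function $e^{t/a}\mathbb P(\gamma^2>t)$ is bounded away from zero on $t\ge0$, and $\mathbb P(\xi_i>u)\le e^{-u}$. Hence $g_i^21_{\{i\in V_1\}}$ stochastically dominates $a\xi_i-C$ for a constant $C=C(a,m)$. By (11), $\mathbb EY_1^2\ge aL-Ck$.

On the other hand, with $D=\sqrt{2L}+\sqrt k$, a union bound gives $\mathbb P(Y_1>D+t)\le e^{-t^2/2}$. Thus
$$\mathbb EY_1^2\le D\,\mathbb EY_1+\mathbb E\big[Y_1(Y_1-D)_+\big]\le D\,\mathbb EY_1+2D+2.$$
As $a<2$ is arbitrary and $k=o(L)$, we get $\mathbb EY_1\ge(1-o(1))\sqrt{2L}$.

Finally, let $\mathcal W$ be a finite net of $\Sigma\cap\mathbb B_1$ with precision $\min(\eta/2,p^{-1/2})$. Passing to the net increases the radius by at most $\eta/2$ and lowers the width by at most one. ∎

Take $t_1=\sqrt d$ in case (i), and $t_1=1$ in case (ii). In both cases $\nu'(t_1)<\sqrt\alpha$. Fix $t_2>t_1$, $b$ and $\eta>0$ such that
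$$\nu'(t_2)<b<\sqrt\alpha/(1+\eta).$$
We show that the path avoids $w^*+\mathbb B_{t_1}$ for a suitable $w^*$.

*Step 1: choice of the signal.* Let $\tilde R(w)=\min_{\|h\|\le t_1}R(w+h)$. Take $\mathcal W$ from Lemma 2, and put $\mathcal D=\mathrm{conv}(\mathcal W)\cap\mathbb B_\eta$. For a large $\tau$, let $w^*$ maximize $\tilde R$ over $\tau\mathcal W$, and set $c_0=\tilde R(w^*)$. If $c_0=\infty$, there is nothing to prove.

For finite $c\ge c_0$, let $H_c=\{h:R(w^*+h)\le c\}$ and $\omega_c(t)=\omega(H_c\cap\mathbb B_t)$. The set $H_c$ is closed and convex, and meets $\mathbb B_{t_1}$. So $\omega_c$ is concave on $[t_1,\infty)$.

By the choice of $w^*$, every point of $\tau\mathcal W-w^*$ is within distance $t_1$ of $H_c$. By convexity, so is every point of $\tau\mathcal D-w^*$. With $T=\tau(1+\eta)+t_1>t_2$, this gives $\omega_c(T)\ge\tau\omega(\mathcal D)-t_1\sqrt p$. Also $\omega_c(t_1)\le t_1\sqrt p$. Concavity now yields, for all $c\ge c_0$,
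$$\frac{\omega_c(t_2)-\omega_c(t_1)}{t_2-t_1}\ge\frac{\tau\omega(\mathcal D)-2t_1\sqrt p}{\tau(1+\eta)}\ge b\sqrt n.\tag{12}$$
The last inequality holds by Lemma 2 when $n$ is large and $\tau$ is large enough given $n$ and $p$.

*Step 2: optimality conditions.* Define
$$P_c=\min_{h\in H_c\cap\mathbb B_{t_1}}\|\sigma\varepsilon-Xh\|,\qquad Q_c=\max_{\|a\|=1}\ \min_{h\in H_c\cap\mathbb B_{t_2}}a^\top(\sigma\varepsilon-Xh).$$
Both are nonincreasing in $c$. We claim that if a point $\hat w$ of the path is within $t_1$ of $w^*$, then $Q_c\ge P_c$ for $c=R(\hat w)\ge c_0$.

The point $X\hat w$ is nearest to $y$ in the convex set $\mathcal Y=\{Xv:R(v)\le c\}$. It suffices to find a unit vector $a$ with $a^\top(y-u)\ge\|y-X\hat w\|$ for all $u\in\mathcal Y$. If $y\ne X\hat w$, the normalized residual works. If $y=X\hat w$, a supporting hyperplane works, provided $y$ is not interior to $\mathcal Y$.

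Suppose $y$ were interior. Then $\{R\le c\}$ has more than one point. Since $R$ has at most one minimizer, some $v_0$ has $R(v_0)<c$. For small $\theta>0$, we can write $y=X(\theta v_0+(1-\theta)v_1)$ with $R(v_1)\le c$. This point has zero residual and penalty below $c$, contradicting Pareto optimality. The claim follows.

*Step 3: a fixed level.* Let
$$f(c)=\sqrt n\,\nu(t_1)-\omega_c(t_1),\qquad\kappa=\tfrac14\sqrt n\,(b-\nu'(t_2))(t_2-t_1).$$
We show that, with probability at least $1-\epsilon_n$, where $\epsilon_n\to0$ does not depend on $c$,
$$P_c\ge f(c)-\kappa\qquad\text{and}\qquad Q_c\le f(c)-3\kappa.\tag{13}$$

Put $W(t)=\max_{h\in H_c\cap\mathbb B_t}g^\top h$, which is concave where it is defined. By concentration, $W(t_i)=\omega_c(t_i)+O_P(1)$ for $i=1,2$, uniformly in $c$.

The auxiliary value for $P_c$ in (2) is
$$\min_{h\in H_c\cap\mathbb B_{t_1}}\big(\nu(\|h\|)\|g'\|-g^\top h\big)+\sigma\gamma.$$
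By (12) and concavity, the slopes of $W$ to the left of $t_1$ are at least $b\sqrt n-O_P(1)$. With probability tending to one, this exceeds $\nu'(t_1)\|g'\|$. On that event, $\nu(t)\|g'\|-W(t)$ is nonincreasing up to $t_1$. The auxiliary value is then at least $\nu(t_1)\|g'\|-W(t_1)+\sigma\gamma=f(c)+O_P(1)$. This gives the first inequality.

For $-Q_c$, apply (2) to the transposed matrix, with $a$ as the minimizing variable. The auxiliary value is at least
$$W(t_2)+\sigma\gamma-\nu(t_2)\|g'\|=\omega_c(t_2)-\sqrt n\,\nu(t_2)+O_P(1)\ge-f(c)+4\kappa+O_P(1),$$
by (12) and convexity of $\nu$. This gives the second inequality.

*Step 4: all levels at once.* Partition $[c_0,\infty)$ into $I_0=\{f\le0\}$ and $I_j=\{(j-1)\kappa<f\le j\kappa\}$, $j\ge1$. Since $f\le\sqrt n\,\nu(t_1)$, only a bounded number of these sets are nonempty.

For $j\ge1$, the events $\{P_c\ge(j-2)\kappa\}$, $c\in I_j$, are nested, and each has probability at least $1-\epsilon_n$ by (13). Their intersection therefore has probability at least $1-\epsilon_n$. The same holds for the events $\{Q_c\le(j-3)\kappa\}$, $c\in I_j$, for every $j\ge0$. On $I_0$ we use $P_c\ge0$.

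With probability tending to one, we thus have $Q_c<P_c$ for all $c\ge c_0$. By Step 2, the path avoids $w^*+\mathbb B_{t_1}$. ∎

### C.3 Proof of Proposition 6

Take $\sigma=1$. From $L\le k\log(ep/k)$ and (1), we get $p/n\to\infty$.

Let $\hat w(X,y)$ be given by Proposition 3(i) for some $d'\in(e^\alpha-1,d)$. By Lusin's theorem and smooth approximation, some $C^\infty$ map $\psi_0$ is within $1/n$ of $\hat w$ outside a set of Lebesgue measure at most $1/n$. The density of $(X,y)$ is at most one for every $w^*$, so this set has probability at most $1/n$.

For $X$ of rank $n$, with pseudo-inverse $X^+$, define
$$\psi(u)=\psi_0(X,u)+X^+\big(u-X\psi_0(X,u)\big).$$
Then $X\psi(u)=u$, and
$$\psi(y)-w^*=(I-X^+X)\big(\psi_0(X,y)-w^*\big)+X^+\varepsilon.$$
Since $\mathbb E\|X^+\varepsilon\|^2=n/(p-n-1)\to0$, the estimator $\psi(y)$ has the required accuracy.

Choose $\Phi(u)=\phi(\|u\|^2)$ with $\phi$ smooth, convex and increasing so fast that $\Phi-a^\top\psi$ is convex for every unit vector $a$. This is possible because $\nabla^2\Phi(u)\succeq2\phi'(\|u\|^2)I$ and the second derivatives of $\psi$ are locally bounded. Then
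$$R_X(w)=\|w-\psi(Xw)\|+\Phi(Xw)=\max_{\|a\|=1}\ a^\top w+(\Phi-a^\top\psi)(Xw)$$
is convex, and its unique minimizer on $\{Xw=y\}$ is $\psi(y)$. ∎

## References

[1] F. Bach. Structured sparsity-inducing norms through submodular functions. *Adv. NIPS*, 2010.

[2] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *Proc. ICML*, 2009.

[3] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

[4] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.

[5] Y. Guo, S. Ghosh, H. Weng, and A. Maleki. A note on the minimax risk of sparse linear regression. Preprint, 2024.

[6] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.*, 2012.

[7] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *Proc. COLT*, 2019.

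[8] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[9] D. Donoho, A. Maleki, and A. Montanari. The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[10] S. Oymak, C. Thrampoulidis, and B. Hassibi. The squared-error of generalized LASSO: a precise analysis. *Proc. Allerton*, 2013.

[11] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[12] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[13] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

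[15] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 2015.

[16] J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.

[17] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[19] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

[20] G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

[21] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

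[22] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.
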